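# Smoothness of Optimal Plans for Stochastic Dynamic Programs with Rough or Singular Shocks

Claude

*Autonomous unpublished manuscript*

We study concave infinite horizon dynamic programs with $C^p$ data, $p\ge3$, bounded i.i.d. shocks, and optimal paths that remain interior. If the shock has a density and moves the state in every direction, the usual second order condition makes the value function $C^p$ and the optimal plan $C^{p-1}$. The density may be discontinuous or unbounded. If the shock is added to or multiplies the action, and the reward is strongly concave with nonsingular cross derivative, a density is unnecessary. The value function is then $C^{p-1}$ and the plan $C^{p-2}$ for a class of laws containing those whose characteristic function vanishes at infinity and all self-similar laws not carried by a hyperplane. In contrast, every bounded law with an atom admits a $C^\infty$ program of this kind whose value function is not $C^\infty$. An application to one sector growth is given. *Journal of Economic Literature* Classification Numbers: C61, C65, O41.

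Comparative statics and approximation methods often call for several derivatives of an optimal plan. Strong concavity and interiority supply one. This was proved by Santos [18], and for stochastic models by Gallego [10] and Santos and Vigo-Aguiar [20]. Without noise, further derivatives may fail to exist (Araujo [1], Santos [19]). Blume, Easley and O'Hara [6, Theorem 3.1] showed that noise can restore them: with $C^p$ data and a $C^p$ shock density, they obtain a $C^{p-2}$ value function and plan. Their proof puts every derivative on the density of the next state, as does the Gaussian smoothing in Harder and Peitz [12]. That density must be smooth even at the edge of its support, which excludes uniform and truncated normal shocks. We know of no earlier result giving derivatives of all orders without a smooth density or a restriction on discounting or on the optimal dynamics.

This paper removes the smoothness of the density (Theorem 3.1), and in doing so gains two derivatives for the value function and one for the plan. For strongly concave reduced form models with a nonsingular cross derivative, it then replaces the existence of a density by a much weaker condition, which even the Cantor distribution satisfies (Theorem 4.1). The corresponding statement for linear equations is false, and the proof depends on the response of the optimal action to irregularities of the value function. Atoms cannot be allowed (Theorem 4.2). Throughout we assume that optimal paths stay interior, whereas [6] needs interiority only at the current state.

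## 1. OPTIMAL PLANS FOR THE INFINITE HORIZON PROBLEM

This section describes the model, which is essentially that of [6, Section 3], and recalls the basic existence theorem.

**DEFINITION 1.** At each date the decision maker observes a *state* $s\in S\subset R^k$ and a *current shock* $z\in Z$, chooses an *action* $a\in\Gamma(s,z)\subset A\subset R^l$, and receives the *reward* $U(s,a,z)$. The next state is $g(s,a,\omega)$, where $\omega\in\Omega$ is the *transition shock*. All shocks are independent, $z$ has law $\nu$, and $\omega$ has law $\mu$. The *value function* $V$ is the supremum of expected total reward, discounted by $\beta\in(0,1)$.

**ASSUMPTION 1.** (i) $S,A,Z,\Omega$ are compact subsets of Euclidean spaces, and $S,A$ are convex. The correspondence $\Gamma$ is continuous with nonempty compact values, $U$ is continuous on its graph, and $g:S\times A\times\Omega\to S$ is continuous.

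(ii) Each $\Gamma(\cdot,z)$ has a convex graph. The reward is concave in $(s,a)$ and strictly concave in $a$.

(iii) Either $g$ is affine in $(s,a)$, or its coordinates are concave in $(s,a)$ and $U,g,\Gamma$ are nondecreasing in $s$.

The following result is standard; see [5, 6, 23].

**THEOREM 1.1.** *Given Assumption 1, $V$ is the unique continuous solution of*
$$V(s,z)=\max_{a\in\Gamma(s,z)}\{U(s,a,z)+\beta W(s,a)\},$$
*where $W(s,a)=\int\bar V(g(s,a,\omega))\,d\mu$ and $\bar V(s)=\int V(s,z)\,d\nu$. The functions $\bar V$ and $W$ are concave. The maximizer $a(s,z)$ is unique and continuous, and it is the optimal plan.*

We next require that the plan be interior, apart from a fixed set of binding constraints $b=0$.

**ASSUMPTION 2.** There are an integer $p\ge3$, an open set $O\subset\operatorname{Int}S$, a compact set $Q\subset O$ and a vector function $b$ (possibly absent) such that, for all $(s,z)\in O\times Z$ and $a=a(s,z)$:

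(i) $U$ and $b$ are $C^p$ near $(s,a,z)$, and $g$ is $C^p$ near $\{(s,a)\}\times\Omega$.

(ii) $a\in\operatorname{Int}A$, $b(s,a,z)=0$, and $D_ab(s,a,z)$ is surjective. Every nearby point of $S\times A\times Z$ at which $b=0$ is feasible.

(iii) $g(s,a,\omega)\in Q$ for all $\omega\in\Omega$.

Fix an open set $O'\supset Q$ with compact closure in $O$. Since $O'$ is arbitrary, it suffices to prove smoothness on $O'$. Choose $\chi\in C_c^\infty(O)$ equal to one on $O'$, let $X\subset O$ be a compact neighborhood of its support, and put
$$F=\chi\bar V .$$
We write $y$ for the argument of $W$. Thus $y=(s,a)$ in Section 3, and $y=a$ in Section 4, where $g$ does not involve $s$. Let $Y$ be the compact set of optimal values $y(s,z)$ with $(s,z)\in X\times Z$.

The $L^r$ norm is $\|\cdot\|_r$, and $\|\cdot\|_{j,r}$ is the sum of the $L^r(X)$ norms of the $s$-derivatives of order at most $j$. A function is $C^{j,\gamma}$ if its $j$th derivatives are locally Hölder with exponent $\gamma$. Constants $C$ may change from line to line.

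## 2. PERTURBATION OF THE ONE PERIOD PROBLEM

In this section we show that maximization preserves the rate at which a function can be approximated by smooth functions. The method is nonlinear interpolation (Tartar [24]) with product estimates of the kind used by Moser [15]. Concavity plays no role here.

For $2\le r\le\infty$ define
$$K_r(G,t)=\inf_H\{\|G-H\|_r+t^p\|D^pH\|_r\}.$$
Let $P_t$ multiply Fourier transforms by $P(t\xi)$, where $P$ is smooth and even, $0\le P\le1$, $P=1$ for $|\xi|\le1/2$ and $P=0$ for $|\xi|\ge1$. Taylor's formula and Young's inequality give the familiar bound (see [4])
$$\|G-P_tG\|_r+t^p\|D^pP_tG\|_r\le CK_r(G,t).\tag{2.1}$$
We also use the Gagliardo–Nirenberg inequalities [16]:
$$\|D^jG\|_{rn/j}\le C\|G\|_\infty^{1-j/n}\|D^nG\|_r^{j/n}\qquad(1\le j\le n),\tag{2.2}$$
$$\|DG\|_{2r}^2\le C\|G\|_r\|D^2G\|_\infty.\tag{2.3}$$

Let $L=U+\beta W+\lambda\cdot b$ be the Lagrangian and let $v=(a,\lambda)$.

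**Condition 1.** $W$ agrees near $Y$ with a compactly supported $C^2$ function $w$, and $D_v^2L$ is nonsingular along the optimal plan on $X\times Z$.

Under this condition the optimal $v(s,z)$ is $C^1$. The exponent $r=\infty$ is always called *admissible*. Every $r\in[2,\infty)$ is admissible as well if $z$ is absent, $y=a$, $l=k$ and $Da$ is nonsingular on $X$.

**LEMMA 2.1.** *Assume Condition 1, and put $w_t=P_tw$ and $e_t=w-w_t$. For small $t$, the first order conditions with $w_t$ in place of $W$ have a $C^{p-1}$ solution $v_t=(a_t,\lambda_t)$ near $X\times Z$, and $D_sv_t\to D_sv$ uniformly on $X\times Z$. Let $y_t$ correspond to $a_t$, and let $V_t=U(s,a_t,z)+\beta w_t(y_t)$. Then, with $y=y(s,z)$,*
$$|v-v_t|\le C|De_t(y)|,\qquad |V-V_t-\beta e_t(y)|\le C|De_t(y)|^2.\tag{2.4}$$
*For admissible $r$, uniformly in $z$,*
$$\|V_t\|_{p,r}+\|a_t\|_{p-1,r}\le C\bigl(1+t^{-p}K_r(w,t)\bigr).\tag{2.5}$$

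*Proof.* Let $L_t$ be the perturbed Lagrangian, and evaluate $D_v^2L$ at the optimum. Since $w_t\to w$ in $C^2$, the map
$$v'\mapsto v'-(D_v^2L)^{-1}D_vL_t(s,z,v')$$
has Lipschitz constant at most $1/2$ on a ball of fixed radius about $v(s,z)$, for all small $t$. It moves the center by at most $C|De_t(y)|$. It therefore has a unique fixed point $v_t$ in the ball, which satisfies the first bound in (2.4) and is $C^{p-1}$ by the Implicit Function Theorem. The function $L_t$ equals $V-\beta e_t(y)$ at $v$ and $V_t$ at its critical point $v_t$. Taylor's formula gives the second bound.

By implicit differentiation and the envelope theorem, $D_sv_t$ and $D_s^2V_t$ are fixed $C^{p-2}$ functions of
$$\bigl(s,\ z,\ v_t,\ Dw_t(y_t),\ D^2w_t(y_t)\bigr).$$
These arguments converge uniformly to their unperturbed values, so $D_sv_t\to D_sv$. Differentiate up to $p-2$ more times, substituting the same formula for $D_sv_t$ each time. Every derivative in (2.5) is then bounded by a constant plus a sum of terms
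$$C\prod_i|D^{2+j_i}w_t(y_t)|,\qquad j_i\ge1,\quad\sum_i j_i\le p-2.$$

When $r<\infty$, the maps $y_t$ are $C^1$ close to a local diffeomorphism. Their multiplicities and inverse Jacobians on $X$ are thus uniformly bounded, and composition with $y_t$ is bounded on each Lebesgue space. Apply Hölder's inequality, and (2.2) with $G=D^2w_t$ and $n=p-2$. Each product has $L^r(X)$ norm at most $C(1+\|D^pw_t\|_r)$, and (2.1) yields (2.5). Q.E.D.

**COROLLARY 2.1.** *Under Condition 1, for admissible $r$ and small $t$,*
$$K_r(F,t)\le C\bigl(K_r(w,t)+t^p\bigr).$$

*Proof.* Take $H=\chi\int V_t\,d\nu$. By (2.4) and (2.3), $\|F-H\|_r\le C\|e_t\|_r$. Now use (2.1) and (2.5). Q.E.D.

## 3. CHARACTERIZATION OF OPTIMAL PLANS WHEN SHOCKS HAVE A DENSITY

The constant in Corollary 2.1 may be large. To offset it we split the shock law into a smooth part and a remainder of small mass. Belomestny [3] uses a related device to study simulation cost.

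**ASSUMPTION 3.** The law $\mu$ is absolutely continuous, and $D_\omega g(s,a(s,z),\omega)$ is surjective for all $(s,z,\omega)\in O\times Z\times\Omega$.

Nothing is required of $\nu$, and $g$ need not be invertible in $\omega$.

**THEOREM 3.1.** *Given Assumptions 1 to 3, $W$ is $C^2$ near $(s,a(s,z))$ for all $(s,z)\in O\times Z$. If $D_v^2L$ is nonsingular along the optimal plan on $O\times Z$, then $V$ is $C^p$ and the plan is $C^{p-1}$ on $O\times Z$.*

*Proof.* Choose compact neighborhoods $Y'$ of $Y$ and $\Omega'$ of $\Omega$ such that, on $Y'\times\Omega'$, the map $g$ is $C^p$, has values in $O'$, and has $D_\omega g$ surjective. Given $\epsilon>0$, write $\mu=\varphi\,d\omega+\mu_\epsilon$, where $\varphi\in C_c^\infty(\operatorname{Int}\Omega')$ and $\mu_\epsilon$ has total variation at most $\epsilon$. Let $W=W_0+W_1$ be the corresponding decomposition on $Y'$.

Let $G$ be bounded and measurable, and let $\psi$ be $C^j$ with $0\le j\le p-1$. Then
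$$y\mapsto\int G(g(y,\omega))\,\psi(y,\omega)\,\varphi(\omega)\,d\omega\quad\text{is }C^j\text{ on }\operatorname{Int}Y'.\tag{3.1}$$
To see this, use a partition of unity and take $g$ as a new variable in place of $k$ coordinates of $\omega$, as in [6]. Letting $\epsilon\to0$ shows that $\int G(g)\psi\,d\mu$ is continuous in $y$.

If $G$ is locally Lipschitz and $\psi$ is $C^1$, this last integral is $C^1$. Indeed, for each $y$ the law of $g(y,\omega)$ is absolutely continuous. Rademacher's theorem therefore permits differentiation under the integral, and the result is continuous by the preceding remark. Consequently, for $1\le j\le p$,
$$\bar V\in C^{j-1,1}(O')\quad\Longrightarrow\quad W\in C^j(\operatorname{Int}Y').\tag{3.2}$$

The concave function $\bar V$ is Lipschitz on $X$. For small $t$ put
$$m(t)=\sup\{2\bar V(s)-\bar V(s+h)-\bar V(s-h):s\in O',\ |h|\le t\}.$$
Let $a=a(s,z)$. Assumption 2(ii) and the Implicit Function Theorem provide actions $a_\pm$, feasible at $(s\pm h,z)$, with $|a_\pm-a|\le Ct$ and $|a_++a_--2a|\le Ct^2$.

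Along these three state-action pairs the second differences of $U$ and $W_0$ are at most $C_\epsilon t^2$ in size, because $W_0$ is $C^2$ by (3.1). The next states have the form $g$ and $g\pm h'+O(t^2)$, with $|h'|\le\ell t$ for a constant $\ell>1$ independent of $\epsilon$. Using $a_\pm$ to bound $V(s\pm h,z)$ from below and integrating over $z$, we obtain
$$m(t)\le C_\epsilon t^2+\epsilon\,m(\ell t).$$
Take $\epsilon=1/(2\ell^2)$ and iterate. This gives $m(t)=O(t^2)$, so $\bar V\in C^{1,1}(O')$. The first assertion follows from (3.2).

Now suppose that $D_v^2L$ is nonsingular. Condition 1 holds with $w=\vartheta W$, where $\vartheta\in C_c^\infty(\operatorname{Int}Y')$ equals one near $Y$. Let $\epsilon$ again be arbitrary. Differentiating $W_0$ once and applying (3.1) shows that $W_0$ is $C^p$. In $W_1=\int F(g)\,d\mu_\epsilon$, split $F$ into $F-P_tF$ and $P_tF$. The chain rule, (2.1) and (2.2) give
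$$K_\infty(w,t)\le C\epsilon K_\infty(F,t)+C_\epsilon t^p,$$
with $C$ independent of $\epsilon$.

For small $\epsilon$, Corollary 2.1 now yields $K_\infty(F,t)=O(t^p)$. By (2.1) the functions $D^pP_tF$ are uniformly bounded, so $F\in C^{p-1,1}$. By (3.2), $W$ is $C^p$ near $Y$. Hence the first order conditions and their solution $v$ are $C^{p-1}$, and the envelope theorem shows that $V$ is $C^p$. Q.E.D.

These orders are best possible, since they are so for static problems, which arise when $g$ depends on $\omega$ alone.

## 4. CHARACTERIZATION OF OPTIMAL PLANS WHEN SHOCKS ARE SINGULAR

A singular law has no smooth part to split off. We treat such laws in the reduced form model, where the action is the next state before the shock.

**ASSUMPTION 4.** (i) $z$ and $b$ are absent and $l=k$. Either $g=a+\omega$, or $g=(a_1e^{\omega_1},\dots,a_ke^{\omega_k})$ and $O$ lies in the positive orthant.

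(ii) At $(s,a(s))$, for every $s\in O$, the Hessian of $U$ is negative definite and the cross derivative $U_{as}$ is nonsingular.

**DEFINITION 2.** A probability $\mu_0$ on $R^k$ is *uniformly diffuse* if there are $c,r_0>0$ and $N\ge2$ such that, for every point $x$, unit vector $u$ and $0<r\le r_0$,
$$\mu_0\{x'\in B(x,Nr):|u\cdot(x'-x)|\ge2r\}\ge c\,\mu_0(B(x,r)).$$

For $k=1$ this class contains the nondegenerate uniformly perfect measures of Rossi and Shmerkin [17]. Khalil [13] uses a similar notion in higher dimensions. Products of uniformly diffuse laws on the line are uniformly diffuse: apply the definition, with radius $2kr$, to the coordinate in which $u$ is largest.

Every self-similar law not carried by a hyperplane is also uniformly diffuse. By compactness, such a law puts a fixed mass outside a slab of fixed width about any hyperplane. It is moreover a mixture of similar copies of itself whose sizes are comparable to a large multiple of $r$. Summing over the copies that meet $B(x,r)$ gives the inequality.

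Write $\hat\mu(\xi)=\int e^{i\xi\cdot\omega}d\mu$ and $E_\epsilon=\{\xi:|\hat\mu(\xi)|\ge\epsilon\}$.

**ASSUMPTION 5.** $\mu=\mu_1+\mu_2$ with $\mu_1,\mu_2\ge0$, where $\hat\mu_1(\xi)\to0$ as $|\xi|\to\infty$ and $\mu_2$ is absolutely continuous with respect to some uniformly diffuse probability.

Either part may vanish, and no rate of decay is required.

**THEOREM 4.1.** *Given Assumptions 1, 2, 4 and 5, $V\in C^{p-1,\gamma}(O)$ and $a\in C^{p-2,\gamma}(O)$ for every $\gamma\in(0,1)$. In particular, both are $C^\infty$ when $U$ is.*

Averaging alone does not explain this result. Let $\omega=\sum_{j\ge1}\pm3^{-j}$, with independent fair signs. This Cantor law satisfies Assumption 5, yet $\hat\mu(2\pi3^n)$ equals a constant $c\ne0$ for all $n\ge0$. The bounded solution of the linear equation
$$G(s)=\cos2\pi s+\beta\int G(3s+\omega)\,d\mu$$
is therefore the Weierstrass function $\sum_n(\beta c)^n\cos(2\pi3^ns)$, which is not $C^\infty$.

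In that example the constant slope $3$ carries one undamped frequency to the next. We shall show that such resonance requires the slope of the plan to be constant on a set of positive measure. On that set the first order conditions rule out the oscillation.

We need two lemmas, which are proved in the Appendix. The first is a version of the known second order theory [14, 18, 20].

**LEMMA 4.1.** *Given Assumptions 1, 2 and 4, $V$ is $C^{2,\gamma}$ near $X$ for some $\gamma>0$. The plan is $C^1$ on $O$ and $Da$ is nonsingular.*

**LEMMA 4.2.** *Given Assumption 5 and $\epsilon>0$:*

(i) *$\|G\|_4\le C_\epsilon\|G\|_2$ whenever the Fourier transform $\hat G$ vanishes outside $E_\epsilon$.*

(ii) *Every positive sequence $t_n\to0$ has a subsequence along which the sets $t_nE_\epsilon$ converge, in the sense of Kuratowski, to a countable closed set.*

*Proof of Theorem 4.1.* The matrix $J=U_{aa}+\beta D^2W$, evaluated along the plan, is continuous and negative definite. In the multiplicative case take logarithms of $s$ and $a$. This preserves Assumption 2, the conclusions of Lemma 4.1, the nonsingularity of $U_{as}$ and, since the first order conditions hold, the definiteness of $J$. Concavity will not be used again, so we may assume that $g=a+\omega$.

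Put $\mathcal EG(y)=\int G(y+\omega)\,d\mu$ and $w=\mathcal EF$, so that $\hat w=\hat\mu\hat F$. Condition 1 holds and all $r\ge2$ are admissible. Using the unitary Fourier transform, define
$$\phi(\xi)=\min(1,|\xi|)^p,\qquad[G]_t=\|\phi(t\xi)\hat G(\xi)\|_2,\qquad\kappa(t)=[F]_t.$$
By Plancherel's theorem, $[G]_t$ is comparable to $K_2(G,t)$. By Lemma 4.1, $\kappa(t)=o(t^\rho)$ for some $\rho\in(2,3)$. Steps 1 to 4 will show that
$$\kappa(t)=O(t^\sigma)\quad\text{as }t\to0,\text{ for every }\sigma<p.\tag{4.1}$$

*Step 1: Choice of scales.* Suppose that (4.1) fails for some $\sigma\in(\rho,p)$. We use the classical device of Pólya peaks. Let $\tau_n$ maximize $\kappa(t)/t^\sigma$ on $[1/n,\infty)$, so that $\tau_n\to0$. Let $t_n$ maximize $\kappa(t)/t^\rho$ on $(0,\tau_n]$, and put $\kappa_n=\kappa(t_n)$. Combining the two maximality properties gives
$$\kappa(\ell t_n)\le\max(\ell^\rho,\ell^\sigma)\,\kappa_n\qquad\text{for all }\ell>0.\tag{4.2}$$
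Taking $\ell=1/t_n$ shows that $t_n^p=o(\kappa_n)$. Corollary 2.1 then gives
$$\liminf\,[w]_{t_n}/\kappa_n>0.\tag{4.3}$$
By Lemma 4.2(ii) and a diagonal argument, we may assume that $t_nE_{1/i}$ converges to a countable set $\Sigma_i$ for every positive integer $i$.

Fix $\eta\in(0,1)$. We shall find a subsequence on which $\limsup[w]_{t_n}/\kappa_n\le C\eta$, contradicting (4.3) when $\eta$ is small. In Steps 2 to 4, $C$ is independent of $\eta$, while $o$ and $O$ refer to $n\to\infty$ with $\eta$ fixed.

*Step 2: Reduction to finitely many waves.* Choose $\Lambda\ge2$ with $\Lambda^{\sigma-p}+\Lambda^{2-\rho}\le\eta$. Write $\tilde w,\tilde a,\tilde V,e$ for $w_t,a_t,V_t,e_t$ at $t=\Lambda t_n$. By (2.5) and (4.2),
$$t_n^p\bigl(\|\tilde V\|_{p,2}+\|\tilde a\|_{p-1,2}\bigr)\le(C\eta+o(1))\kappa_n.\tag{4.4}$$

We decompose $e$ in the norm $\|G\|_{(n)}=\|(1+|t_n\xi|^2)\hat G\|_2$. We have $|\hat e|\le|\hat\mu\hat F|$, and $\hat e=0$ where $|t_n\xi|<1/(2\Lambda)$. The $L^2$ norm of $\hat F$ on $\{|t_n\xi|\ge\ell\}$ is at most $\kappa(t_n/\ell)$. Summing (4.2) over dyadic shells, we find that the part of $e$ with $|t_n\xi|>\Lambda$ has norm at most $C\eta\kappa_n$. The remaining part has norm $O(\kappa_n)$. For a large $i$ independent of $n$, its portion with frequencies outside $E_{1/i}$ has norm at most $\eta\kappa_n$.

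Restrict the measure $|\hat e|^2d\xi/\kappa_n^2$ to the frequencies that are left, and take its image under $\xi\mapsto t_n\xi$. Along a subsequence these measures converge weakly to a measure on the countable set $\Sigma_i$. Finitely many atoms $\zeta_j\neq0$ carry all but $\eta^2(1+\Lambda^2)^{-2}$ of its mass. Cut out balls about these atoms whose radii tend to zero sufficiently slowly. We obtain
$$e/\kappa_n=\sum_jG_{nj}+R_n,\qquad\limsup\|R_n\|_{(n)}\le C\eta,\qquad\|e\|_{(n)}=O(\kappa_n).\tag{4.5}$$
Here $\hat G_{nj}$ is supported in $E_{1/i}\cap\{|t_n\xi-\zeta_j|\le o(1)\}$. The $G_{nj}$ are bounded in $L^2$, and hence in $L^4$ by Lemma 4.2(i).

Define
$$H_{nj}=\chi\cdot(G_{nj}\circ a),\qquad\theta_j(s)=Da(s)^T\zeta_j.$$
The $H_{nj}$ are bounded in $L^4$. Write $G_{nj}(y)=e^{i\zeta_j\cdot y/t_n}A_{nj}(y)$, so that $\|DA_{nj}\|_2=o(1/t_n)$. Since $a$ is a $C^1$ local diffeomorphism, for each fixed $h\in R^k$ we have
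$$H_{nj}(\cdot+t_nh)=e^{ih\cdot\theta_j}H_{nj}+o(1)\quad\text{in }L^2.\tag{4.6}$$
The same holds when $H_{nj}$ is multiplied by a continuous function.

For $j\ne j'$ the product $G_{nj}\overline{G_{nj'}}$ is bounded in $L^2$ and its frequencies tend to infinity, so it tends weakly to zero. Passing to a further subsequence, we therefore have, weakly in $L^2$,
$$H_{nj}\overline{H_{nj'}}\rightharpoonup0\quad(j\ne j'),\qquad|H_{nj}|^2\rightharpoonup q_j\ge0.\tag{4.7}$$

*Step 3: Only resonant waves survive averaging.* By (2.3), $\|De\|_4^2=o(\kappa_n)$. Thus (2.4), (4.4) and (4.5) give
$$F/\kappa_n=\beta H_n+R_n',\qquad H_n=\sum_jH_{nj},\qquad\limsup\,[R'_n]_{t_n}\le C\eta.\tag{4.8}$$
Let $m_n$ be the image of $|\hat H_n|^2d\xi$ under $\xi\mapsto t_n\xi$. By (4.6) and (4.7),
$$\int e^{ih\cdot\xi}dm_n=\int H_n(s+t_nh)\overline{H_n(s)}\,ds\longrightarrow\sum_j\int e^{ih\cdot\theta_j}q_j\,ds.$$
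By Lévy's continuity theorem, $m_n$ converges weakly to the sum $m$ of the images of $q_j\,ds$ under $\theta_j$. This is a simple case of the defect measure technique; see Gérard [11].

For each $i$, the closures of $\bigcup_{n\ge n_0}t_nE_{1/i}$ decrease to $\Sigma_i$ as $n_0\to\infty$. Hence
$$\limsup\,[\mathcal EH_n]_{t_n}^2\le i^{-2}m(R^k)+\int_{\Sigma_i}\phi^2\,dm.$$
Let $X_j\subset X$ be the union of those level sets of $\theta_j$ that have positive Lebesgue measure. Since $\Sigma_i$ is countable, $\theta_j^{-1}(\Sigma_i)$ lies in $X_j$ up to a null set. Letting $i\to\infty$ and using (4.8), we get
$$\limsup\frac{[w]_{t_n}}{\kappa_n}\le C\eta+\Bigl(\sum_j\int_{X_j}\phi(\theta_j)^2q_j\,ds\Bigr)^{1/2}.\tag{4.9}$$

*Step 4: Optimality excludes resonance.* Differentiating the first order conditions gives $J\,Da=-U_{as}(s,a)$. Likewise $\tilde J\,D\tilde a=-U_{as}(s,\tilde a)$, where $\tilde J=U_{aa}(s,\tilde a)+\beta D^2\tilde w(\tilde a)$. Subtracting,
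$$\bigl|J(Da-D\tilde a)+\beta D^2e(a)\,D\tilde a\bigr|\le C(1+\|D^3\tilde w\|_\infty)\,|a-\tilde a|.$$
Uniform continuity of $D^2w$ gives $\|D^3\tilde w\|_\infty=o(1/t_n)$. By (2.4) and (4.5), $\|a-\tilde a\|_{0,2}=O(\kappa_n/t_n)$ and $\|D^2e\|_2=O(\kappa_n/t_n^2)$. As $D\tilde a\to Da$ uniformly, it follows that
$$Da=D\tilde a-\beta J^{-1}D^2e(a)\,Da+o(\kappa_n/t_n^2)\quad\text{in }L^2(X).$$

Fix $h$ with $|h|\le1$, and let $\Delta$ be the forward difference of order $p-2$ with step $t_nh$. In $L^2$ we have $t_n^2D^2G_{nj}=-\zeta_j\zeta_j^TG_{nj}+o(1)$. Together with (4.4) and (4.5), this gives
$$\frac{t_n^2}{\kappa_n}\chi Da=\beta\sum_jJ^{-1}\zeta_j\theta_j^TH_{nj}+R_n'',\qquad\limsup\|\Delta R''_n\|_2\le C\eta.\tag{4.10}$$

Let $\Pi(s)$ be the orthogonal projection onto the span of $\{\zeta_j:s\in X_j\}$. Translation is continuous in $L^1$, and each $X_j$ is a countable disjoint union of level sets. There are therefore sets $N_n$, with measure tending to zero, such that for $s\in X_j\setminus N_n$ the points $s,s+t_nh,\dots,s+(p-2)t_nh$ lie in one level set of $\theta_j$. At such $s$,
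$$\zeta_j^T\Delta(\chi Da)=\theta_j^T\Delta\chi=O(t_n^{p-2}).$$
Thus $\Pi\Delta(\chi Da)=O(t_n^{p-2})$ outside $N_n$.

Apply $\Pi\Delta$ to (4.10). Outside $N_n$ the left side tends to zero, because $t_n^p=o(\kappa_n)$. On $N_n$ the contribution of the sum tends to zero in $L^2$, because it is bounded in $L^4$. Computing the limiting $L^2$ norm of the sum by (4.6) and (4.7), we conclude that
$$\sum_j\int|\Pi J^{-1}\zeta_j|^2\,|\theta_j|^2\,|e^{ih\cdot\theta_j}-1|^{2(p-2)}q_j\,ds\le C\eta^2.$$
On $X_j$ we have $\Pi\zeta_j=\zeta_j$. Since $J$ is definite,
$$|\Pi J^{-1}\zeta_j|\ge|\zeta_j^TJ^{-1}\zeta_j|/|\zeta_j|\ge|\theta_j|/C.$$
The average of $|e^{ih\cdot\theta}-1|^{2(p-2)}$ over $|h|\le1$ is at least $\min(1,|\theta|)^{2(p-2)}/C$. Averaging over $h$ therefore bounds the sum in (4.9) by $C\eta^2$. This contradicts (4.3) for small $\eta$ and proves (4.1).

*Step 5: From mean square to uniform estimates.* Fix $r\in(2,\infty)$. Splitting frequencies at $E_\epsilon$ and using Lemma 4.2(i), we have for every measurable set $N$
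$$\|1_N\mathcal EG\|_2\le(\epsilon+C_\epsilon|N|^{1/4})\|G\|_2.$$
Also $\mathcal E$ has norm one on $L^\infty$. By the Riesz–Thorin theorem, the norm of $1_N\mathcal E$ on $L^r$ tends to zero with $|N|$.

Take $N=\{|\mathcal EG|>\ell\|G\|_2\}$, which has measure at most $\ell^{-2}$. Outside $N$ the integral of $|\mathcal EG|^r$ is at most $\ell^{r-2}\|G\|_2^r$. Choosing $\ell$ large, we get for every $\epsilon>0$
$$\|\mathcal EG\|_r\le\epsilon\|G\|_r+C_\epsilon\|G\|_2.$$
Applying this to $F-P_tF$ and to $D^pP_tF$ gives
$$K_r(w,t)\le C\epsilon K_r(F,t)+C_\epsilon K_2(F,t).$$

Corollary 2.1 and (4.1) now yield $K_r(F,t)=O(t^\sigma)$ for all $\sigma<p$. By (2.1) and Bernstein's inequality, $\|P_tF-P_{2t}F\|_\infty=O(t^{\sigma-k/r})$. Since $r$ and $\sigma$ are arbitrary, summation over dyadic $t$ gives $F\in C^{p-1,\gamma}$ for every $\gamma<1$. Finally, $DV(s)=U_s(s,a(s))$ can be solved locally for $a(s)$, so $a\in C^{p-2,\gamma}$. Q.E.D.

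The next theorem shows that a single atom, however small, destroys the conclusion.

**THEOREM 4.2.** *Let $\mu$ be any compactly supported probability on $R^k$ with an atom. There is a model with $g=a+\omega$ and a $C^\infty$ reward, satisfying Assumptions 1, 2 and 4, whose value function is not $C^\infty$ on $O$.*

*Proof.* After translating and rescaling, assume that $\mu\{0\}=\alpha>0$ and that $\Omega$ lies in the unit ball. Choose $\delta\in(0,1/2)$ with $\mu\{0<|\omega|\le2\delta\}\le\alpha/2$, and put $\ell=3/\delta$. Let $h$ be a smooth radial diffeomorphism of $R^k$ onto the open ball of radius $4$, with $h(s)=\ell s$ for $|s|\le\delta$. Let $\varphi\ge0$ be smooth, nonzero and supported in $\{\delta/2<|s|<\delta\}$.

Let $A$ and $S$ be the closed balls of radii $5$ and $6$, let $\Gamma\equiv A$, and set
$$U(s,a)=\epsilon\varphi(s)-\tfrac12|a-h(s)|^2-\tfrac M2|s|^2+\tfrac{\beta M}2\int|a+\omega|^2d\mu.$$
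Then $U_{as}=Dh$ is nonsingular. Fix $M\ge1$ so large that $D^2U$ is negative definite whenever $\beta\le1/(2M)$ and $0<\epsilon\le1$.

The function $u=V+\frac M2|s|^2$ solves
$$u(s)=\epsilon\varphi(s)+T(h(s)),\qquad T(x)=\max_a\{f(a)-\tfrac12|a-x|^2\},\qquad f=\beta\mathcal Eu.$$
Consider continuous functions $u$ with values in $[0,1/8]$ that vanish for $|s|\ge\delta$. For such $u$ the maximizer lies within $1/2$ of $h(s)$, and $f$ vanishes for $|a|\ge3/2$. For small $\epsilon$ the equation thus preserves this closed class, so its solution belongs to the class. In particular Assumption 2 holds with $O=\operatorname{Int}S$.

Concavity, together with the option of holding the action fixed, bounds $\|D^2u\|_\infty$ by a constant $C_M$ independent of $\beta$ and $\epsilon$. Fix $\beta$ with $\beta\max(2M,2C_M,4\ell^2)\le1$, and then fix $j\ge3$ with $\ell^j\beta\alpha>4$.

Suppose that $u$ is $C^j$. Since $\|D^2f\|_\infty\le1/2$, the maximizer is determined by $x=a-Df(a)$, and
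$$D^2T(x)=(I-D^2f(a))^{-1}-I.\tag{4.11}$$
Hence $\|D^2u\|_\infty\le C\epsilon+2\beta\ell^2\|D^2u\|_\infty$, and so $\|D^2u\|_\infty\le C\epsilon$.

Put $m=\|D^ju\|_\infty$ and differentiate (4.11) a further $j-2$ times. The difference $D^jT(x)-D^jf(a)$ is a sum of bounded multiples of products of at least two factors $D^{2+j_i}f(a)$, with $j_i\ge0$ and $\sum j_i=j-2$. By (2.2) it is at most $C\epsilon m$.

Choose $a$ with $|D^ju(a)|=m$ and $|a|\le\delta$. The choice of $\delta$ gives $|D^jf(a)|\ge\beta\alpha m/2$. For small $\epsilon$ the point $s=(a-Df(a))/\ell$ satisfies $|s|<\delta/2$, so $\varphi$ vanishes near it. Therefore
$$m\ge|D^ju(s)|\ge\ell^j(\beta\alpha/2-C\epsilon)\,m.$$
For small $\epsilon$ this forces $m=0$. Then $u$ is a compactly supported polynomial, hence zero, which contradicts $u\ge\epsilon\varphi$. Q.E.D.

Thus a bounded mixture of a discrete law and a law satisfying Assumption 5 makes all $C^\infty$ models of this section smooth if and only if its discrete part vanishes. We do not settle the case of atomless laws outside Assumption 5.

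## 5. AN EXAMPLE

In the one sector growth model, output $s$ is divided between consumption $c$ and investment $i$. The reward is $u(c)$, and next period's output is $e^\omega f(i)$, where $0<\alpha_0\le e^\omega\le\alpha_1$.

**ASSUMPTION I.** The functions $u$ and $f$ are continuous on $[0,\infty)$ and $C^p$ on $(0,\infty)$, $p\ge3$, with positive first and negative second derivatives. Moreover $f(0)=0$, $f'(0+)=u'(0+)=\infty$, $f'(\infty)=0$, and $-cu''(c)/u'(c)$ is bounded near zero.

**COROLLARY 5.1.** *Given Assumption I, optimal consumption and investment are $C^{p-1}$ on $(0,\infty)$ if $\omega$ has a density, and $C^{p-2}$ if its law satisfies Assumption 5. In each case the value function has one more derivative.*

*Proof.* It is standard that $0<i(s)<s$, that $i$ is nondecreasing, and that the Euler equation holds; see Brock and Mirman [7].

We claim that $\alpha_0f(i(s))>s$ for all small $s>0$. Along a sequence $s\to0$ on which this fails, $i(s)/s\to0$ and next period's consumption is at most $\alpha_1s/\alpha_0$. The Euler equation then gives
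$$u'(s/2)\ge\beta\alpha_0f'(i(s))\,u'(\alpha_1s/\alpha_0).$$
Bounded relative risk aversion bounds the ratio of these marginal utilities, whereas $f'(i(s))\to\infty$. This proves the claim.

Take $a=f(i)$ as the action and $S=[0,M]$, with $M$ so large that $\alpha_1f(M)<M$. For small $\delta$, Assumptions 1 and 2 hold with $O=(\delta,M)$ and $Q=[\alpha_0f(i(\delta)),\alpha_1f(M)]$. With $\psi=f^{-1}$, the reward $u(s-\psi(a))$ has second differential
$$u''\,(ds-\psi'\,da)^2-u'\psi''\,da^2,$$
which is negative definite. Its cross derivative $-u''\psi'$ is positive. Theorems 3.1 and 4.1 therefore apply, the second order condition of the former following from concavity of $W$. Let $\delta\to0$ and $M\to\infty$. Q.E.D.

With smooth preferences and technology satisfying Assumption I, the consumption function is thus $C^\infty$ for uniform, truncated normal or Cantor shocks $\omega$, at every discount factor.

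## APPENDIX

The proof of Lemma 4.1 adapts Montrucchio's idea [14] of treating the equation for the Hessian as an order contraction.

*Proof of Lemma 4.1.* Holding the action fixed and using concavity, we get
$$0\le2V(s)-V(s+h)-V(s-h)\le C|h|^2,$$
locally uniformly on $O$. Thus $V$ is $C^{1,1}$, and so is $W$ near the optimal actions.

Compare the conditions $U_a(s,a)+\beta DW(a)=0$ at two nearby states. Definiteness of $U_{aa}$ and concavity of $W$ give $|a-a'|\le C|s-s'|$. Nonsingularity of $U_{as}$ gives $|s-s'|\le C|a-a'|$. The plan is therefore locally bi-Lipschitz, and preimages of null sets under it are null.

Let $B_\omega=D_ag$. For a bounded Borel field $H$ of positive semidefinite matrices on $O'$, define the symmetric field $\mathcal RH$ by
$$h^T\mathcal RH(s)h=\min_d\Bigl\{-D^2U(s,a(s))[(h,d),(h,d)]+\beta\int(B_\omega d)^TH\bigl(g(a(s),\omega)\bigr)B_\omega d\;d\mu\Bigr\}.$$
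By Fubini's theorem and the remark on null sets, $\mathcal R$ respects equality almost everywhere. For the same reason, the first order and envelope conditions may be differentiated at almost every $s$. Doing so shows that $H^*=-D^2V$ satisfies $\mathcal RH^*=H^*$ almost everywhere.

The map $\mathcal R$ is monotone and concave. Since $D^2U$ is negative definite, $\mathcal R0\ge\alpha H^*$ for some $\alpha\in(0,1)$. For $\delta\in[0,1]$ it follows that
$$\mathcal R((1-\delta)H^*)\ge(1-\delta)H^*+\delta\alpha H^*.$$
By induction,
$$(1-(1-\alpha)^n)H^*\le\mathcal R^n0\le H^*\quad\text{almost everywhere}.$$

Since $U$ is $C^3$ and the plan is Lipschitz, $\mathcal R^n0$ has local Lipschitz constant at most $C^n$. So $H^*$ has a continuous version, whose oscillation over a small distance $t$ is at most $C(1-\alpha)^n+C^nt$ for every $n$. Taking $n$ to be a small multiple of $\log(1/t)$ gives Hölder continuity. As $O'$ is arbitrary, the first assertion follows. The Implicit Function Theorem then gives $Da=-(U_{aa}+\beta D^2W)^{-1}U_{as}$. Q.E.D.

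The first part of the next proof is an elementary form of Dolgopyat's cancellation argument; compare Dyatlov and Jin [9]. The second uses the ideas of lacunary sets of finite order (Sjögren and Sjölin [21]) and their description by trees (Bateman [2]). Christ [8] used Littlewood–Paley theory for related convolution inequalities for Cantor measures.

*Proof of Lemma 4.2.* Fix a large number $B$. A *tree of depth $0$* is a point. A *tree of depth $d+1$* is a union of two trees $T_0,T_1$ of depth $d$ with
$$\operatorname{dist}(T_0,T_1)\ge B\max(\operatorname{diam}T_0,\operatorname{diam}T_1,1).\tag{A.1}$$
We first show that, for suitable $B$ and $d$, the set $E_\epsilon$ contains no tree of depth $d$.

Let $\mu_0$ be uniformly diffuse with $\mu_2\ll\mu_0$. We claim that there is $c'\in(0,1)$ such that, for all large $|\zeta|$ and all bounded Lipschitz $\psi$,
$$\Bigl|\int\psi(x)e^{i\zeta\cdot x}d\mu_0\Bigr|\le(1-c')\int|\psi|\,d\mu_0+\frac{2\operatorname{Lip}\psi}{|\zeta|}.\tag{A.2}$$
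Put $r=1/((N+1)|\zeta|)$ and partition $R^k$ into congruent cubes $I$ of diameter $r$. Let $I^*$ be the set in Definition 2 for the center of $I$ and $u=\zeta/|\zeta|$. Then $\mu_0(I^*)\ge c\mu_0(I)$, and the sets $I^*$ have bounded overlap. For a small constant $c_1>0$, the measure
$$\pi=c_1\sum_{\mu_0(I)>0}\frac{\mu_0|_I\otimes\mu_0|_{I^*}}{\mu_0(I^*)}$$
therefore has first marginal $c_1\mu_0$, and its two marginals sum to at most $\mu_0$.

For $\pi$-almost all $(x,x')$ we have $|x-x'|\le1/|\zeta|$ and $1/(N+1)\le|\zeta\cdot(x-x')|\le1$. Hence, for a constant $c_2>0$,
$$|\psi(x)e^{i\zeta\cdot x}+\psi(x')e^{i\zeta\cdot x'}|\le(1-c_2)|\psi(x)|+|\psi(x')|+2\operatorname{Lip}\psi/|\zeta|.$$
Integrate against $\pi$ and use the trivial bound on the rest of $\mu_0$. This proves (A.2) with $c'=c_1c_2$.

Let $I_d$ be the supremum of $\int|f|^2d\mu_0$ over the functions
$$f(x)=2^{-d}\sum_{\xi\in T}c_\xi e^{i\xi\cdot x},$$
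where $T$ is a tree of depth $d$ and $|c_\xi|=1$. For $d\ge1$ write $f=(f_0+f_1)/2$ according to the two halves of $T$. Choose $\xi_0\in T_0$ and $\xi_1\in T_1$, and put $\zeta=\xi_0-\xi_1$. Then $|\zeta|\ge B$, and $f_0\bar f_1=\psi e^{i\zeta\cdot x}$ with $\operatorname{Lip}\psi\le2|\zeta|/B$. Expanding $|f|^2$ and applying (A.2) gives $I_d\le(1-c'/2)I_{d-1}+2/B$. Hence
$$I_d\le(1-c'/2)^d+4/(c'B).$$

Since $|f|\le1$, truncating the density of $\mu_2$ shows that $\int f\,d\mu_2\to0$ uniformly as $B,d\to\infty$. At most one point of $T$ has norm less than $B/2$, so the same holds for $\int f\,d\mu_1$. But if $T\subset E_\epsilon$, the $c_\xi$ can be chosen so that $\int f\,d\mu\ge\epsilon$. Thus $E_\epsilon$ contains no tree of depth $d$ once $B$ and $d$ are large.

(i) We prove by induction on $d\ge1$ that $\|G\|_4\le C(B,d,k)\|G\|_2$ whenever $\hat G$ vanishes outside a measurable set $E$ containing no tree of depth $d$. If $d=1$, then $\operatorname{diam}E\le B$, and the Hausdorff–Young and Hölder inequalities apply.

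Suppose that $E$ contains trees of depth $d$ but none of depth $d+1$. Choose one, $T^*$, whose diameter is at most twice the infimum, and choose $\xi_0\in T^*$. For any tree $T\subset E$ of depth $d$, the pair $T,T^*$ violates (A.1). Therefore
$$\operatorname{dist}(\xi_0,T)\le(2B+2)\operatorname{diam}T.$$
It follows that each annulus $\{2^{j-1}\le|\xi-\xi_0|\le2^{j+1}\}$ can be cut into a bounded number of pieces, none of which contains a tree of depth $d$ from $E$.

Let $G=\sum_jG_j$ be a smooth dyadic decomposition in frequency about $\xi_0$. The induction hypothesis gives $\|G_j\|_4\le C\|G_j\|_2$. The Littlewood–Paley inequality $\|G\|_4\le C\|(\sum|G_j|^2)^{1/2}\|_4$ (see [22]) and Minkowski's inequality now give
$$\|G\|_4^2\le C\sum_j\|G_j\|_4^2\le C\|G\|_2^2.$$

(ii) Every sequence of closed subsets of $R^k$ has a Kuratowski convergent subsequence. Suppose that the limit of $t_nE_\epsilon$ is uncountable. It then contains a nonempty perfect set. Choose two points of this set, then two points very near each of them, and so on $d$ times. This produces $2^d$ distinct points satisfying (A.1) at every branching, with $2B$ in place of $B$ and with the entry $1$ omitted. Approximate them by points of $t_nE_\epsilon$ and divide by $t_n$. For large $n$ the result is a tree of depth $d$ in $E_\epsilon$, a contradiction. Q.E.D.
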